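# Beyond Variation Spaces: A Gap Theorem for Approximation and Generalization in Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variation spaces of operators between Hilbert spaces admit the Monte Carlo rate $N^{-1/2}$ without differentiability assumptions, while holomorphic operators admit rates that improve with the decay of the inputs. We prove that a gap separates these two behaviors. Consider any normed space of operators that is stable under affine contractions of the input and linear contractions of the output, and an input law with independent sub-Gaussian coefficients and encoding error of order $m^{-\alpha}$. If the unit ball can be approximated or learned with a rate exponent larger than $1/2$, then all its operators are infinitely differentiable and Gevrey of order $1+\alpha$. Conversely, every smaller Gevrey order gives an exponent of at least $\alpha$, by linear methods. Hence, apart from one critical value of $\alpha$ for each space, no optimal exponent lies strictly between $1/2$ and $\alpha$. Both endpoints occur, as does every statistical exponent below $1/2$, and the critical exception is necessary. We also show that a linear estimator attains an algebraic rate on such a space if and only if the space is Gevrey of order $1+\alpha$.

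## 1. Introduction

In operator learning, a map between function spaces, such as the solution operator of a differential equation, is reconstructed from finitely many parameters or observations. A basic problem is to decide which classes of operators allow an error that decays algebraically in these resources.

Finite smoothness is not enough. Lipschitz and $C^k$ operator classes have super-polynomial parametric and data complexity [2, 15, 16]. Two prominent structural assumptions restore algebraic rates. The first is holomorphy, which gives exponents that increase with the decay of the input coefficients [9, 11, 12]. The second is an integral representation of Barron type. Yang and Shi [26] develop such a variation space for operators between Hilbert spaces. They obtain a finite-width error of order $N^{-1/2}$ and a squared statistical error of order $K^{-1/2}$, up to logarithms, with constants that do not depend on the encoding bases. Related spaces are studied in [6, 17], and [5] surveys the known rates.

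Yang and Shi propose $N^{-1/2}$ as a natural dimension-uniform benchmark, without claiming optimality. In finite dimensions, faster rates follow from smoother activations or stronger Fourier moments. This suggests a scale of operator spaces between the variation space and the holomorphic classes, with exponents increasing from $1/2$. We show that, among normed spaces with the same invariance as the variation space, finite smoothness never improves the exponent $1/2$, and intermediate exponents occur only at a single Gevrey order.

Our starting point is a result of [26]: the linear operators in the ReLU variation space are exactly the Schatten-1 operators. These form the smallest Banach operator ideal [20]. Variation spaces have an analogous nonlinear minimality property. If an invariant space contains an operator $\mathscr G$, then it contains the two-layer networks whose activation is a restriction of $\mathscr G$ to a line. A rate for the space is therefore a rate for all these networks, and we recover the regularity of the activation from that rate.

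The closest earlier lower bounds concern prescribed classes. Widths and entropy of ridge-function dictionaries are estimated in [3, 21, 25]; in particular, [25] relates the width to the smoothness of the activation. For operator classes defined by fast Fourier neural operator approximation, the optimal sampling exponent tends to $1/2$ [5, 15]. Symmetry has been used to limit equivariant training algorithms [1], and Gevrey regularity is a known sufficient condition for fast quadrature in parametric equations [8, 10]. We are not aware of an earlier theorem deducing the regularity of an arbitrary invariant operator space from its learning rate.

Our contributions are the following.

**(1) An inverse theorem.** An exponent above $1/2$ forces Gevrey regularity of order $1+\alpha$, where $m^{-\alpha}$ is the input encoding error. This holds whether the resource is network width, bits, exact evaluations, or noisy samples.

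**(2) A gap in the possible rates.** If $s_*$ is the Gevrey index of the space and $r$ its optimal exponent for bits, evaluations, or samples, then
$$
s_*>1+\alpha\ \Longrightarrow\ r\le\tfrac12,
\qquad
s_*<1+\alpha\ \Longrightarrow\ r\ge\alpha .
$$
Both bounds are attained. The variation space and its approximation spaces realize every statistical exponent in $(0,1/2]$.

**(3) The reach of linear estimators.** Some estimator that is linear in the responses attains an algebraic rate exactly when the space is Gevrey of order $1+\alpha$.

Section 2 introduces the setting. Sections 3 and 4 state the approximation and generalization results, and Sections 5–7 prove the theorems. The appendices contain standard tools and the sharpness examples.

## 2. Input Laws and Invariant Operator Spaces

Let $\mathcal U$ and $\mathcal V$ be infinite-dimensional separable real Hilbert spaces. Operators are defined on a domain $\mathcal O$, which is either $\mathcal U$ or an open ball centered at the origin. An *inner domain* is $\mathcal U$ in the first case, and any smaller concentric closed ball in the second. We write $|\cdot|$ for the Euclidean norm. The constants $c,C>0$ may change from line to line.

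### 2.1 Input Laws

**Assumption 1.** The law $\rho$ is concentrated on an inner domain and is the distribution of
$$
u=\sum_{j\ge1}\sqrt{\lambda_j}\,\xi_j\phi_j,\qquad \lambda_j\asymp j^{-1-2\alpha},\qquad \alpha>0 .
$$
Here $(\phi_j)$ is an orthonormal basis of $\mathcal U$. The $\xi_j$ are independent, with mean zero and variance one, and $\sup_j\mathbb E\exp(c_0\xi_j^2)\le2$ for some $c_0>0$.

This covers Gaussian random fields and uniform laws on Hilbert cubes. We write $\|\cdot\|_\rho$ for the scalar and the $\mathcal V$-valued $L^2_\rho$ norms, and $P_m$ for the projection onto $\operatorname{span}\{\phi_1,\dots,\phi_m\}$. Then $\|I-P_m\|_\rho\asymp m^{-\alpha}$, so $\alpha$ is the input encoding exponent $s_{\mathcal U}$ of [26].

### 2.2 Affine Ideals

**Definition 2.1 (Affine ideal).** A normed space $X$ of continuous maps $\mathcal O\to\mathcal V$ is an *affine ideal* if $\|\mathscr G(0)\|\le\|\mathscr G\|_X$ and there is $\kappa\ge1$ with the following property. Whenever $V$ is a linear contraction of $\mathcal V$, and $Tu=Au+b$ satisfies $\|A\|\le1$ and $T\mathcal O\subset\mathcal O$, we have $V\circ\mathscr G\circ T\in X$ and
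$$
\|V\circ\mathscr G\circ T\|_X\le w(b)\|\mathscr G\|_X,\qquad w(b):=\kappa e^{\kappa\|b\|}. \tag{2.1}
$$

Taking $A=0$ gives $\|\mathscr G(u)\|\le w(u)\|\mathscr G\|_X$. By Jensen's inequality, $\|u\|^2$ has a finite exponential moment under $\rho$. Hence $w$ has finite moments of all orders.

Apart from this pointwise bound, the theorems below use (2.1) only when $A$ and $V$ have rank at most one. For $\mathcal O=\mathcal U$, it therefore suffices that $X$ be uniformly stable under changes of orthonormal bases, bounded translations, and truncation of the input to its first coordinate.

**Examples.** The Lipschitz, Hölder, and $C^k$ spaces, with their usual norms, are affine ideals. So is the space of maps with a holomorphic extension of at most linear growth to $\mathcal O+i\{\|y\|<1\}$.

The ReLU variation space $\mathbb V$ of [26] consists of the maps
$$
\mathscr G(u)=\int_{\|\bar h\|\le1}\langle\bar u,\bar h\rangle_+\,\mathrm d\Lambda(\bar h),\qquad \bar u=(1,u),
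$$
normed by the least total variation of a representing $\mathcal V$-valued measure $\Lambda$. By homogeneity, it satisfies (2.1) with the factor $1+\|b\|$.

**Definition 2.2 (Gevrey index).** An affine ideal is *Gevrey of order $s\ge1$* if its members are infinitely Fréchet differentiable and, on each inner domain, there are constants $C,R$ such that
$$
\|D^l\mathscr G(u)\|\le C\,w(u)R^l(l!)^s\|\mathscr G\|_X,\qquad l\ge0,\quad \mathscr G\in X. \tag{2.2}
$$
The *Gevrey index* $s_*(X)$ is the infimum of such $s$, with $\inf\emptyset=\infty$.

The index does not depend on $\rho$. It is infinite as soon as $X$ contains one operator that is not $C^\infty$.

Throughout, Assumption 1 holds and $\mathcal F$ is the closed unit ball of an affine ideal $X$. We fix a unit vector $\psi\in\mathcal V$ and set $\mathcal F_0:=\{f:\mathcal O\to\mathbb R\mid f\psi\in\mathcal F\}$.

## 3. Operator Approximation Theory in Affine Ideals

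Since outputs may point in any direction, $\mathcal F$ is in general not compact. We measure widths and entropy on its scalar part. Let
$$
\mathfrak d_N:=\inf_{\dim Y\le N}\ \sup_{f\in\mathcal F_0}\operatorname{dist}_{L^2_\rho}(f,Y),
$$
and let $\mathfrak e_N$ be the infimum of the radii for which $2^N$ balls in $L^2_\rho$ cover $\mathcal F_0$. Thus $\mathfrak e_N$ is the best worst-case error of any model specified by $N$ bits.

**Theorem 3.1 (Inverse approximation theorem).** *Each of the following conditions implies that $X$ is Gevrey of order $1+\alpha$.*

1. *$\mathfrak d_N\lesssim N^{-r}$ for some $r>0$.*
2. *$\mathfrak e_N\lesssim N^{-r}$ for some $r>1/2$.*
3. *There are $r>1/2$, a Lipschitz activation $\varsigma$, and a constant $C$ such that, for every $N$, each $\mathscr G\in\mathcal F$ is within $CN^{-r}$ in $L^2_\rho$ of a network*
$$
u\mapsto\sum_{i=1}^N v_i\,\varsigma(b_i+\langle h_i,u\rangle),\qquad \|v_i\|,\ |b_i|,\ \|h_i\|\le CN^C .
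$$

Condition 3 includes the encoder–decoder networks of [26], with arbitrary bases, arbitrary encoding dimensions, and polynomially growing path norm. Their width exponent $1/2$ therefore cannot be improved on any affine ideal containing a nonsmooth operator.

The next theorem shows that the order $1+\alpha$ is the correct threshold.

**Theorem 3.2 (Direct approximation theorem).** *Let $X$ be Gevrey of order $s\le1+\alpha$. If $s<1+\alpha$, let $r\in(0,\alpha)$ be arbitrary. If $s=1+\alpha$, let $r>0$ be sufficiently small. For all large $N$ there are a Borel set $\mathcal K\subset\mathcal O$ and a linear space $Y$ of bounded Borel functions vanishing outside $\mathcal K$ such that $\mathbf 1_{\mathcal K}\in Y$, $\dim Y\le N$, $\sup_{\mathcal K}w\le e^{C\sqrt{\log N}}$, and*
$$
\|w\mathbf 1_{\mathcal K^c}\|_\rho+\sup_{\mathscr G\in\mathcal F}\ \inf_{H\in Y\otimes\mathcal V}\ \sup_{u\in\mathcal K}\|\mathscr G(u)-H(u)\|\le CN^{-r}.
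$$
*In particular, $\mathfrak d_N\lesssim N^{-r}$.*

Together, the two theorems show that the widths $\mathfrak d_N$ decay algebraically if and only if $X$ is Gevrey of order $1+\alpha$.

## 4. Generalization of Operator Learning in Affine Ideals

We consider two observation models. In both, the method may depend on $X$ and $\rho$.

In the first, a deterministic algorithm evaluates $\mathscr G$ exactly at $K$ adaptively chosen points. Let $\mathfrak s_K$ be the infimum, over such algorithms, of the worst-case $L^2_\rho$ error on $\mathcal F$.

In the second, we observe $K$ independent copies of $(u,v)$, where
$$
u\sim\rho,\qquad v=\mathscr G(u)+\varepsilon,\qquad \mathbb E[\varepsilon\mid u]=0,\qquad \mathbb E[\|\varepsilon\|^2\mid u]\le1 .
$$
The minimax risk is
$$
\mathfrak M_K:=\inf_{\widehat{\mathscr G}}\ \sup_{\mathscr G\in\mathcal F,\ \varepsilon}\ \mathbb E\|\widehat{\mathscr G}-\mathscr G\|_\rho^2 .
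$$
All our lower bounds use zero noise or independent Gaussian noise.

Let $r_{\rm bit}$, $r_{\rm eval}$, and $r_{\rm stat}$ be the suprema of the $r\ge0$ for which, respectively,
$$
\mathfrak e_N\lesssim N^{-r},\qquad \mathfrak s_K\lesssim K^{-r},\qquad \mathfrak M_K\lesssim K^{-2r/(2r+1)} .
$$
With this normalization, the squared prediction error $K^{-1/2}$ of [26] corresponds to $r=1/2$.

**Theorem 4.1 (Gap theorem).** *Let $X$ be an affine ideal, and let $r$ be any one of $r_{\rm bit}$, $r_{\rm eval}$, $r_{\rm stat}$.*

1. *If $r>1/2$, then $X$ is Gevrey of order $1+\alpha$. In particular, $s_*(X)>1+\alpha$ implies $r\le1/2$.*
2. *If $s_*(X)<1+\alpha$, then $r\ge\alpha$.*

*Consequently, $1/2<r<\alpha$ is possible only when $\alpha=s_*(X)-1$.*

Rates therefore improve themselves. Suppose that one of the three exponents exceeds $1/2$, by any amount, for one input law with exponent $\alpha_0$. Then all three are at least $\alpha$ for every law satisfying Assumption 1 with $\alpha>\alpha_0$.

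An estimator is *linear* if, for fixed inputs, it depends linearly on the responses. Examples are polynomial least squares, random feature regression, and ridge regression with any operator-valued kernel, provided that their tuning does not use the responses.

**Theorem 4.2 (Linear estimators).** *There are linear estimators with worst-case risk $O(K^{-\beta})$ on $\mathcal F$, for some $\beta>0$, if and only if $X$ is Gevrey of order $1+\alpha$.*

In particular, no linear estimator attains an algebraic rate on the variation space, for any $\alpha$.

**Proposition 4.3 (Sharpness).** *Let $\mathcal O=\mathcal U$.*

1. *The variation space has $r_{\rm stat}=1/2$. Every value in $[0,1/2]$ equals $r_{\rm stat}$ for some affine ideal with $s_*=\infty$.*
2. *If $X$ contains a linear isometry and $s_*(X)<1+\alpha$, then $r_{\rm eval}=r_{\rm stat}=\alpha$. The holomorphic space of Section 2.2 is an example.*
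3. *If $\alpha>1/2$, there is an affine ideal with $1/2<r_{\rm bit}<\alpha$.*

The proof is in Appendix B. For $\alpha>1/2$, it follows that the statistical exponents in $[0,\alpha]$ of noncritical affine ideals on $\mathcal U$ form exactly the set $[0,1/2]\cup\{\alpha\}$.

**An obstacle problem.** Let $D\subset\mathbb R^d$ be a bounded domain and $\mathcal U=\mathcal V=L^2(D)$. Let $\mathscr G(f)$ minimize $\frac12\|\nabla y\|^2-\langle f,y\rangle$ over nonnegative $y\in H_0^1(D)$. For constant loads, $\mathscr G(t\mathbf 1)=t_+\mathscr G(\mathbf 1)$. Every affine ideal containing this operator thus has exponents at most $1/2$, however large $\alpha$ is.

**Remarks on the hypotheses.** Invariance cannot be dropped. When $\xi_1$ is bounded, the unit ball of Lipschitz functions of the first coordinate has $\mathfrak e_N\lesssim N^{-1}$. Weighted Korobov spaces [19] also exploit a distinguished basis.

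Convexity matters as well. The set of single ReLU neurons is a Lipschitz image of an ellipsoid, and its entropy numbers are $O(N^{-\alpha-1/2})$. If $X$ is only $p$-normed, with $0<p<1$, then Theorem 4.1 holds with $1/p-1/2$ in place of $1/2$. The only change in the proof is that the radius in Lemma 5.1 becomes $\eta n^{1/2-1/p}$.

## 5. Proof of Theorem 3.1

Let $\mathbb E_j$ denote integration over $\xi_j$. For a finite set $S$, the operator
$$
Q_S:=\prod_{j\in S}(I-\mathbb E_j)
$$
is an orthogonal projection in $L^2_\rho$, as in Hoeffding's decomposition [13]. It annihilates every function that is independent of some coordinate in $S$. For integers $k\ge1$ and $M\ge2$, define
$$
\eta(k,M):=\frac12\min_{\substack{S\subset\{1,\dots,Mk\}\\|S|=k}}\ \sup\big\{\|Q_Sf\|_\rho:\ f\in\mathcal F_0\text{ depends only on }(\xi_j)_{j\in S}\big\}.
$$
We show that fast rates make this quantity small, and that its smallness controls derivatives. The averaging argument for the second inequality below goes back to Barron [3].

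**Lemma 5.1.** *Let $n=M^k$ and $\eta=\eta(k,M)>0$. There are $f_1,\dots,f_n\in\mathcal F_0$, depending only on $\xi_1,\dots,\xi_{Mk}$, such that*
$$
\Big\|\sum_i c_if_i\Big\|_\rho\ge\eta|c|,\qquad \frac1n\sum_i\operatorname{dist}(f_i,Y)^2\ge\frac{\eta^2}{2} \tag{5.1}
$$
*for all $c\in\mathbb R^n$ and all subspaces $Y\subset L^2_\rho$ of dimension at most $n/2$. Moreover, $\mathcal F_0$ contains the $n$-dimensional $L^2_\rho$ ball $\mathcal B$ of radius $\eta/\sqrt n$ in their span.*

*Proof.* Since $\binom{Mk}{k}\ge M^k$, there are distinct $k$-element subsets $S_1,\dots,S_n$ of $\{1,\dots,Mk\}$. After scaling, we can choose $f_i\in\mathcal F_0$ depending only on the coordinates in $S_i$, with $\|Q_{S_i}f_i\|_\rho=\eta$. Put $e_i=Q_{S_i}f_i/\eta$.

For $i\ne j$, the set $S_j$ contains a coordinate outside $S_i$, so $Q_{S_j}f_i=Q_{S_j}e_i=0$. Hence the $e_i$ are orthonormal. The projection $P$ onto their span satisfies $Pf_i=\eta e_i$, which gives the first inequality. The second follows from
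$$
\sum_i\operatorname{dist}(e_i,PY)^2=n-\dim PY\ge n/2 .
$$
Finally, if $\|\sum c_if_i\|_\rho\le\eta/\sqrt n$, then $\sum|c_i|\le1$, and so $\sum c_if_i\in\mathcal F_0$. ∎

**Proposition 5.2 (Regularity criterion).** *Suppose that, for some $\delta>0$,*
$$
\sup_{k\ge1}M^{\delta k}\eta(k,M)<\infty\qquad\text{for every }M\ge2. \tag{5.2}
$$
*Then $X$ is Gevrey of order $1+\alpha$. The constant $R$ in (2.2) depends only on $\delta$, $\rho$, and the domains.*

The proof uses a one-dimensional lemma, obtained by the classical Bernstein telescoping argument. Write
$$
\Delta_yg(x)=g(x+y)-g(x),\qquad \mathsf A_\tau g(x)=\frac1{2\tau}\int_{-\tau}^{\tau}g(x+y)\,\mathrm dy .
$$

**Lemma 5.3.** *Let $s>1$, $0<\gamma\le1$, $0<c_1\le\gamma/8$, and $\tau_k=c_1k^{-s}$. Suppose that $\sigma\in C[-\gamma,\gamma]$ satisfies $|\sigma|\le1$ and*
$$
\|(I-\mathsf A_{\tau_k})^k\sigma\|_{L^1[-\gamma/2,\gamma/2]}\le C_*2^{-8k},\qquad k\ge1 .
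$$
*Then $\sigma$ is smooth near zero, and $|\sigma^{(l)}(0)|\le C(1+C_*)R^l(l!)^s$ for all $l$, where $C$ and $R$ depend only on $c_1$ and $s$.*

*Proof.* Extend $\sigma$ by zero, and abbreviate $\mathsf A=\mathsf A_{\tau_k}$. Expand $I=(\mathsf A+(I-\mathsf A))^{2k}$, and let $\Pi_k$ collect the terms with at least $k$ factors $\mathsf A$. Then
$$
\Pi_k=\mathsf A^k\mathsf U_k,\qquad I-\Pi_k=\mathsf V_k(I-\mathsf A)^k .
$$
Here $\mathsf U_k$ and $\mathsf V_k$ are convolutions with measures of total variation at most $8^k$, supported in $[-k\tau_k,k\tau_k]\subset[-c_1,c_1]$.

The kernel of $\mathsf A$ is bounded by $1/(2\tau_k)$, and its derivative is a measure of mass $1/\tau_k$. For $k\ge l+2$, the kernel of $\Pi_k$ is therefore $C^l$, with $l$-th derivative bounded by $8^k\tau_k^{-l-1}$. It is supported in $[-2c_1,2c_1]$.

Since convolutions commute,
$$
\Pi_{k+1}-\Pi_k=\Pi_{k+1}(I-\Pi_k)-\Pi_k(I-\Pi_{k+1}).
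$$
As $4c_1\le\gamma/2$, the hypothesis gives, for $k\ge l+2$,
$$
\sup_{|x|\le c_1}\big|((\Pi_{k+1}-\Pi_k)\sigma)^{(l)}(x)\big|
\le2\cdot8^{2k+1}\tau_{k+1}^{-l-1}C_*2^{-8k}=16C_*4^{-k}\tau_{k+1}^{-l-1}.
$$
These bounds are summable in $k$. Also, $\|(I-\Pi_k)\sigma\|_{L^1[-c_1,c_1]}\le C_*8^k2^{-8k}\to0$. Thus $\sigma$ is smooth on $(-c_1,c_1)$, and
$$
|\sigma^{(l)}(0)|\le2\cdot8^{l+2}\tau_{l+2}^{-l-1}+16C_*c_1^{-l-1}\sum_{k\ge1}4^{-k}(k+1)^{s(l+1)} .
$$
Now use $x^p\le p^pe^x$ with $p=s(l+1)$, followed by Stirling's formula. ∎

*Proof of Proposition 5.2.* Put $s=1+\alpha$.

*Step 1: restrictions to lines are admissible activations.* Fix an inner domain $\mathcal O'$. There is $\gamma\in(0,1]$ such that
$$
Tu=u_0+(b+\langle h,u\rangle)z
$$
maps $\mathcal O$ into itself whenever $u_0\in\mathcal O'$, $\|z\|=1$, and $|b|,\|h\|\le\gamma$. Given such $u_0$ and $z$, a unit vector $v\in\mathcal V$, and $\mathscr G\in\mathcal F$, define
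$$
\sigma(t):=\frac{\langle\mathscr G(u_0+tz),v\rangle}{e^\kappa w(u_0)} .
$$
Then $|\sigma|\le1$ on $[-\gamma,\gamma]$. Applying (2.1) with $Vy=\langle y,v\rangle\psi$ yields
$$
\sigma(b+\langle h,\cdot\rangle)\in\mathcal F_0\qquad\text{for }|b|,\|h\|\le\gamma. \tag{5.3}
$$

*Step 2: choice of constants.* Let $(\xi_j')$ be an independent copy of $(\xi_j)$. The differences $\xi_j-\xi_j'$ have variance two and uniformly bounded fourth moments. By the Paley–Zygmund and Chebyshev inequalities, there are $C_0\ge4$ and $p_0>0$, depending only on $\rho$, such that each event
$$
E_j:=\{|\xi_j|\le C_0,\ |\xi_j'|\le C_0,\ |\xi_j-\xi_j'|\ge1\}
$$
has probability at least $p_0$. Fix $M$ so large that
$$
(4C_0/p_0)M^{-\delta}\le2^{-8}. \tag{5.4}
$$

Set $\tau_k=c_1k^{-s}$. If $S\subset\{1,\dots,Mk\}$ has $k$ elements and $|t_j|\le\tau_k$, then $h=\sum_{j\in S}t_j\lambda_j^{-1/2}\phi_j$ satisfies
$$
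\|h\|\le C\tau_k\sqrt k\,(Mk)^{1/2+\alpha}=Cc_1M^{1/2+\alpha}.
$$
Choose $c_1\le\gamma/(2C_0)$ small enough that the right side is at most $\gamma$.

*Step 3: differences of order $k$.* Let $S$ attain the minimum defining $\eta=\eta(k,M)$, and write $\tau=\tau_k$. For $|b|\le\gamma$ and $t\in[-\tau,\tau]^S$, the function
$$
f(\xi)=\sigma\Big(b+\sum_{j\in S}t_j\xi_j\Big)
$$
belongs to $\mathcal F_0$ by (5.3). Hence $\|Q_Sf\|_\rho\le2\eta$. Consider
$$
\mathsf Df:=\sum_{J\subset S}(-1)^{k-|J|}f(\xi_J,\xi'_{S\setminus J})=\Big(\prod_{j\in S}\Delta_{y_j}\Big)\sigma(x),
$$
where $y_j=t_j(\xi_j-\xi_j')$ and $x=b+\sum_{j\in S} t_j\xi_j'$.

The function $f-Q_Sf$ is a sum of functions that each omit a coordinate of $S$. Therefore $\mathsf Df=\mathsf DQ_Sf$ almost surely, and
$$
\mathbb E|\mathsf Df|\le2^{k+1}\eta .
$$
Integrate this inequality over $b$ and $t$, and restrict the expectation to $\bigcap_{j\in S}E_j$. This event has probability at least $p_0^k$.

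On this event, $|\sum t_j\xi_j'|\le\gamma/2$, so $x$ ranges over an interval containing $[-\gamma/2,\gamma/2]$ as $b$ varies. Each $y_j$ ranges over an interval containing $[-\tau,\tau]$, and $|\mathrm dy_j/\mathrm dt_j|\le2C_0$. Changing variables gives
$$
\frac1{(2\tau)^k}\int_{[-\tau,\tau]^k}\int_{-\gamma/2}^{\gamma/2}|\Delta_{y_1}\cdots\Delta_{y_k}\sigma(x)|\,\mathrm dx\,\mathrm dy\le4\Big(\frac{4C_0}{p_0}\Big)^k\eta(k,M).
$$
The average of $\Delta_{y_1}\cdots\Delta_{y_k}$ over $y$ is $(\mathsf A_\tau-I)^k$. By (5.2) and (5.4), Lemma 5.3 applies, uniformly in $\mathscr G,u_0,z,v$. We obtain
$$
\big|\partial_t^l\langle\mathscr G(u_0+tz),v\rangle|_{t=0}\big|\le Cw(u_0)R^l(l!)^s. \tag{5.5}
$$

*Step 4: from lines to Fréchet derivatives.* Every point of $\mathcal O$ is interior to an inner domain, so (5.5) holds locally uniformly. Restrict $f=\langle\mathscr G,v\rangle$ to a finite-dimensional affine subspace. Locally, $|\Delta_{tz}^lf|\le C_l|t|^l$ for all unit vectors $z$, and the mollifications of $f$ inherit this bound. By polarization, their partial derivatives of each order are locally uniformly bounded. The Arzelà–Ascoli theorem shows that the restriction is smooth.

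Mixed directional derivatives now define, by duality in $v$, symmetric $l$-linear maps $L_l(u):\mathcal U^l\to\mathcal V$. Polarization bounds $\|L_l(u)\|$ by $l^l/l!\le e^l$ times the right side of (5.5). Taylor's formula on segments gives
$$
\|L_l(u+y)-L_l(u)-L_{l+1}(u)[y]\|=O(\|y\|^2).
$$
Thus $L_l=D^l\mathscr G$, and (2.2) follows. ∎

**Completion of the proof of Theorem 3.1.** We verify (5.2) in each case. Fix $M$, and put $n=M^k$ and $\eta=\eta(k,M)$. We may assume that $k$ is large and $\eta>0$.

Under condition 1, (5.1) gives $\eta\le\sqrt2\,\mathfrak d_{\lfloor n/2\rfloor}\lesssim n^{-r}$.

For the other cases, note that if $2^n$ balls of radius $\epsilon$ cover $\mathcal B$, then comparison of volumes gives $\eta/\sqrt n\le2\epsilon$. Under condition 2, this yields $\eta\lesssim n^{1/2-r}$.

Under condition 3, put $d=Mk$ and $N=\lceil n^\beta\rceil$, where $1/(2r)<\beta<1$. Given $f\in\mathcal B$, let $g$ be the $\psi$-component of a network approximating $f\psi$. The function $f$ depends only on $P_du$, which is independent of $(I-P_d)u$. By Markov's inequality, there is a value $y$ of $(I-P_d)u$ such that
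$$
\|y\|^2\le4\sum_j\lambda_j,\qquad \|f-g(P_d\,\cdot+y)\|_\rho\le2CN^{-r}.
$$
The networks $g(P_d\,\cdot+y)$ have $N(d+2)$ real parameters of size polynomial in $N$. They depend on these parameters in $L^2_\rho$ with a polynomial Lipschitz constant. They therefore have an $N^{-r}$-net of log-cardinality $O(Nd\log(Nd))$, which is $o(n)$ because $d=O(\log n)$. The volume bound gives $\eta\lesssim n^{1/2-\beta r}$.

In each case the decay exponent is positive and independent of $M$, so Proposition 5.2 applies. ∎

## 6. Proof of Theorem 3.2

We use weighted truncation of Taylor expansions, as in the holomorphic theory [9]. A Gevrey Taylor series may diverge, so we first divide the inputs into small cells. For $s<1+\alpha$, the number of cells is too small to affect the exponent.

Put $a=\alpha+1/2$ and $u_j=\langle u,\phi_j\rangle$. Let $\mathcal O'$ be an inner domain carrying $\rho$. Fix $0<1/p<q<\alpha$. For a large integer $L$, set $d=\lceil\theta L\rceil$, where $\theta>0$ is chosen at the end. Constants before Step 4 do not depend on $\theta$ or $L$.

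*Step 1: a set of large probability.* Define
$$
\mathcal K:=\Big\{u\in\mathcal O':\ \sum_{j\le2^\ell d}j^{2a}u_j^2\le C_12^\ell(d+L)\ \text{ for all }\ell\ge0\Big\}.
$$
We have $j^{2a}u_j^2\le C\xi_j^2$ and $\mathbb E\exp(c_0\sum_{j\le D}\xi_j^2)\le2^D$. For large $C_1$, it follows that
$$
\rho(\mathcal K^c)\le\sum_{\ell\ge0}e^{-4\cdot2^\ell L}\le2e^{-4L}.
$$
Since $w\in L^4_\rho$, we obtain $\|w\mathbf 1_{\mathcal K^c}\|_\rho\le Ce^{-L}$.

*Step 2: cells.* Put $\varrho=\sqrt{C_1(d+L)}\,d^{-a}$. The set $P_d\mathcal K$ lies in an ellipsoid with semi-axes $\varrho(d/j)^a\ge\varrho$. By comparison of volumes, a maximal $\varrho$-separated subset of $P_d\mathcal K$ has at most
$$
3^d(d^d/d!)^a\le(3e^a)^d
$$
points. These points lie in $\mathcal O'$. Partition $\mathcal K$ into Borel cells according to the point nearest to $P_du$.

In the cell with center $x$, write $u-x=\sum_{\ell\ge0}y_\ell$, where $y_0=P_du-x$ and $y_\ell=(P_{2^\ell d}-P_{2^{\ell-1}d})u$ for $\ell\ge1$. The definition of $\mathcal K$ gives
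$$
\|y_\ell\|\le2^a\varrho\,2^{-\ell\alpha}. \tag{6.1}
$$
The segment from $x$ to $u$ lies in $\mathcal O'$, and its points have norm at most $C\sqrt{d+L}$. On this segment, (2.2) yields, for $\mathscr G\in\mathcal F$ and $l\le L$,
$$
\frac{\|D^l\mathscr G\|}{l!}\le W\Gamma^l,\qquad W:=e^{C\sqrt{d+L}},\qquad \Gamma:=RL^{s-1}.
$$

*Step 3: truncation.* Give the block $\ell$ the weight $\omega_\ell=e\,2^{\ell q}$. Since $q<\alpha$, (6.1) shows that
$$
\Gamma\sum_\ell\omega_\ell\|y_\ell\|\le\tfrac12\qquad\text{provided that}\qquad C_2\Gamma\varrho\le1. \tag{6.2}
$$
Assume this condition. Then $\Gamma\|u-x\|\le e^{-1}$, so the Taylor polynomial of degree $L-1$ at $x$ has error at most $We^{-L}$.

Expand that polynomial into the terms $D^l\mathscr G(x)[y_{\ell_1},\dots,y_{\ell_l}]/l!$, and discard those with $\omega_{\ell_1}\cdots\omega_{\ell_l}>e^L$. The norms of the discarded terms sum to at most
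$$
We^{-L}\sum_{l\ge0}\Big(\Gamma\sum_\ell\omega_\ell\|y_\ell\|\Big)^l\le2We^{-L}.
$$

Give each coordinate of $u-x$ the weight of its block, and each monomial the product of the weights of its factors. The retained terms are combinations, with coefficients in $\mathcal V$, of monomials of weight at most $e^L$. Since $pq>1$, the number of these monomials is at most
$$
e^{pL}\prod_{\ell\ge0}(1-\omega_\ell^{-p})^{-2^\ell d}\le e^{pL+Cd}.
$$
Let $Y$ be spanned by these monomials multiplied by the indicators of their cells. Then $\mathbf 1_{\mathcal K}\in Y$ and $\dim Y\le e^{pL+C_3d}$. The uniform error on $\mathcal K$ is at most $3We^{-L}$.

*Step 4: parameters.* We have
$$
\Gamma\varrho\le CL^{s-1-\alpha}\,\theta^{-a}\sqrt{2+\theta}.
$$
If $s<1+\alpha$, then (6.2) holds for every fixed $\theta>0$ and all large $L$. If $s=1+\alpha$, it holds for a sufficiently large fixed $\theta$, because $a>1/2$.

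Take the largest $L$ with $e^{pL+C_3d}\le N$. The conclusions follow for every $r<1/(p+C_3\theta)$. When $s<1+\alpha$, this bound can be made arbitrarily close to $\alpha$. ∎

## 7. Proofs of Theorems 4.1 and 4.2

**Rates imply regularity.** The assertion for $r_{\rm bit}$ is part of Theorem 3.1. For the others we verify (5.2), using the notation of Lemma 5.1. Put $b=\eta/\sqrt n$.

*Exact evaluations.* Run an algorithm with $n-1$ evaluations on the zero operator. Some $f\in\mathcal B$ with $\|f\|_\rho=b$ vanishes at all the chosen points. The algorithm cannot distinguish $f\psi$ from $-f\psi$, so $\mathfrak s_{n-1}\ge b$. Hence $\mathfrak s_K\lesssim K^{-r}$ implies $\eta\lesssim n^{1/2-r}$.

*Noisy samples.* Let $n\ge4$ and $t^2=\min\{b^2,n/(2K)\}$. The ball of radius $t$ in $\mathcal B$ contains $2^n$ points at mutual distance at least $t/2$. Fano's inequality (A.1), with standard Gaussian noise in the direction $\psi$, gives
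$$
\mathfrak M_K\ge\frac1{64}\min\Big\{b^2,\frac n{2K}\Big\}.
$$
Suppose that $\mathfrak M_K\le CK^{-2r/(2r+1)}$. Choose $K=\lfloor cn^{2r+1}\rfloor$, with $c$ so small that $CK^{-2r/(2r+1)}<n/(128K)$. Then $b^2\lesssim n^{-2r}$, and again $\eta\lesssim n^{1/2-r}$. This proves Theorem 4.1(1).

*Linear estimators.* Take zero noise, $K=\lfloor n/2\rfloor$, and the targets $f_i\psi$. Condition on the inputs and on any internal randomness. The $\psi$-component of a linear estimator then lies in a space of dimension at most $K$ that does not depend on $i$. By (5.1), its worst-case risk is at least $\eta^2/2$. A risk of order $K^{-\beta}$ thus gives (5.2) with $\delta=\beta/2$. This proves necessity in Theorem 4.2.

**Regularity implies rates.** Take $r$, $\mathcal K$, and $Y$ from Theorem 3.2. Carl's inequality (A.2) gives $\mathfrak e_N\lesssim N^{-r}$.

For noisy samples, let $(\varphi_i)$ be an $L^2_\rho$-orthonormal basis of $Y$, modulo null functions. Define the linear estimator
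$$
\widehat{\mathscr G}:=\sum_i\varphi_i\,\frac1K\sum_{k=1}^K\varphi_i(u_k)v_k .
$$
Its mean is the orthogonal projection of $\mathscr G$ onto $Y\otimes\mathcal V$. Each coefficient has variance at most $(1+\sup_{\mathcal K}w^2)/K$. Hence
$$
\mathbb E\|\widehat{\mathscr G}-\mathscr G\|_\rho^2\le CN^{-2r}+\frac{Ne^{C\sqrt{\log N}}}{K}.
$$
The choice $N\asymp K^{1/(2r+1)}$ gives the risk $K^{-2r/(2r+1)+o(1)}$. This proves sufficiency in Theorem 4.2.

For exact evaluations, we follow Temlyakov [22]. By (A.3), there are at most $9N$ points $x_i\in\mathcal K$ and positive weights $\mu_i$ such that
$$
\|H\|_\rho^2\le\sum_i\mu_i\|H(x_i)\|^2\le4\|H\|_\rho^2,\qquad H\in Y\otimes\mathcal V .
$$
Since $\mathbf 1_{\mathcal K}\in Y$, we have $\sum\mu_i\le4$. Let $\widehat H$ be a weighted least-squares fit to the values $\mathscr G(x_i)$. For every $H\in Y\otimes\mathcal V$,
$$
\|\widehat H-H\|_\rho^2\le\sum_i\mu_i\|\mathscr G(x_i)-H(x_i)\|^2\le4\sup_{\mathcal K}\|\mathscr G-H\|^2 .
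$$
Thus $\mathfrak s_{9N}\lesssim N^{-r}$. When $s_*(X)<1+\alpha$, every $r<\alpha$ is allowed, which proves Theorem 4.1(2). ∎

## Appendix A. Auxiliary Results

**(A.1) Fano's inequality** [23]. Suppose that $J\ge2$ targets in $\mathcal F$ are at mutual distance at least $2t$, and that each data law has Kullback–Leibler divergence at most $D$ from one fixed law. Then
$$
\mathfrak M_K\ge t^2\Big(1-\frac{D+\log2}{\log J}\Big).
$$
For a target $f\psi$ with standard Gaussian noise along $\psi$, the divergence from the zero target is $K\|f\|_\rho^2/2$.

We also use a packing fact. Any set containing at least half of $\{\pm1\}^n$ contains $\frac12e^{n/8}$ points at mutual Hamming distance at least $n/4$. This follows by greedy selection and Hoeffding's inequality.

**(A.2) Carl's inequality** [7]. For a bounded subset of a Hilbert space and $r>0$, the bound $\mathfrak d_N\lesssim N^{-r}$ implies $\mathfrak e_N\lesssim N^{-r}$.

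**(A.3) Sparsification** [4]. If $G=\sum_i z_iz_i^\top$ is a finite sum with $z_i\in\mathbb R^N$, there are weights $\mu_i\ge0$, at most $9N$ of them nonzero, such that $G\preceq\sum_i\mu_iz_iz_i^\top\preceq4G$. This applies to the $L^2_\rho$ Gram matrix of a basis of $Y$, because the mean of an integrable finite-dimensional random vector lies in the convex hull of its range. The $\mathcal V$-valued version follows by summing over coordinates.

**(A.4) Vector contraction** [18]. Let $\varphi_k$ be real-valued and $\Phi_k$ be $\mathbb R^m$-valued functions on a countable set, with $|\varphi_k(t)-\varphi_k(t')|\le|\Phi_k(t)-\Phi_k(t')|$. For independent random signs,
$$
\mathbb E\sup_t\sum_k\epsilon_k\varphi_k(t)\le\sqrt2\,\mathbb E\sup_t\sum_{k,i}\epsilon_{k,i}\Phi_k(t)_i .
$$

**(A.5) The Sudakov and Dudley inequalities** [24]. Let $\mathcal N(\epsilon)$ be the covering number of a subset of a Hilbert space, and let $g$ be its Gaussian mean width. Then
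$$
c\sup_{\epsilon>0}\epsilon\sqrt{\log\mathcal N(\epsilon)}\le g\le C\int_0^\infty\sqrt{\log\mathcal N(\epsilon)}\,\mathrm d\epsilon .
$$

## Appendix B. Proof of Proposition 4.3

**Proof of (1).** Put $\|\mathscr G\|_*=\sup_u\|\mathscr G(u)\|/\|\bar u\|$. This norm is dominated by $\|\cdot\|_{\mathbb V}$. For $\beta>0$, let $X_\beta$ consist of the continuous maps with finite norm
$$
\|\mathscr G\|_{X_\beta}:=\sup_{B\ge1}\ \inf_{H\in\mathbb V}\big(B^{-1}\|H\|_{\mathbb V}+B^\beta\|\mathscr G-H\|_*\big).
$$
Both constituent norms satisfy (2.1), and $\|\cdot\|_*\le\|\cdot\|_{X_\beta}$. Thus $X_\beta$ is an affine ideal. It contains $\mathbb V$, so $s_*=\infty$. We show that its statistical exponent is $r_0:=\beta/(2+2\beta)$.

The upper bound adapts the argument of [26, Appendix F]. By [26, Proposition 2.3], there is a countable set $\mathcal H$ of convex combinations of neurons that is $L^2_\rho$-dense in the unit ball of $\mathbb V$. Let $\widehat H$ minimize
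$$
\|H\|_\rho^2-2\ell(H),\qquad \ell(H):=\frac1K\sum_k\langle H(u_k),v_k\rangle,
$$
over $B\mathcal H$, up to $K^{-1/2}$. Then
$$
\|\widehat H-\mathscr G\|_\rho^2\le\inf_{\|H\|_{\mathbb V}\le B}\|H-\mathscr G\|_\rho^2+4B\sup_{H\in\mathcal H}|\ell(H)-\mathbb E\ell(H)|+K^{-1/2}.
$$
By linearity, the supremum is bounded by the one over single neurons $\langle\bar u,\bar h\rangle_+y$ with $\|\bar h\|,\|y\|\le1$. The increments of $\langle\bar u,\bar h\rangle_+\langle v,y\rangle$ are at most
$$
\|v\|\,|\langle\bar u,\bar h-\bar h'\rangle|+\|\bar u\|\,|\langle v,y-y'\rangle| .
$$
Symmetrization and (A.4) bound the expected supremum by $C(\mathbb E\|\bar u\|^2\|v\|^2/K)^{1/2}$. This is at most $CK^{-1/2}$ when $\|\mathscr G\|_*\le1$.

For $\mathbb V$, take $B=1$. Together with Theorem 4.1, this gives $r_{\rm stat}=1/2$. For $X_\beta$, the risk is at most $C(B^{-2\beta}+BK^{-1/2})$. Optimizing in $B$ gives $K^{-\beta/(1+2\beta)}=K^{-2r_0/(2r_0+1)}$.

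For the lower bound, fix $\delta>0$. The space $\mathbb V$ is not Gevrey, so (5.2) fails for it. By Lemma 5.1, for arbitrarily large $n$ there are scalar functions $f_1,\dots,f_n$ of variation norm at most one with $\|\sum c_if_i\|_\rho\ge n^{-\delta}|c|$.

Each $f_i$ is an average of signed neurons. Jensen's inequality, homogeneity, and (A.4) give $\mathbb E\|\sum\epsilon_if_i\|_*\le C\sqrt n$. For at least half of the sign vectors, $g_\epsilon=n^{-1}\sum\epsilon_if_i\psi$ therefore satisfies $\|g_\epsilon\|_*\le Cn^{-1/2}$ and
$$
\|g_\epsilon\|_{X_\beta}\le\sup_{B\ge1}\min\{B^{-1},CB^\beta n^{-1/2}\}\le Cn^{r_0-1/2}.
$$
After rescaling and applying the packing fact, we obtain $e^{cn}$ members of the unit ball of $X_\beta$. Their $L^2_\rho$ norms are at most $Cn^{-r_0}$, and their mutual distances are at least $cn^{-r_0-\delta}$. Fano's inequality with $K=\lfloor c'n^{1+2r_0}\rfloor$ and $c'$ small gives $\mathfrak M_K\gtrsim n^{-2r_0-2\delta}$. Letting $\delta\downarrow0$ yields $r_{\rm stat}=r_0$.

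These values fill $(0,1/2)$. The space of all continuous maps with $\|\mathscr G\|_*<\infty$ contains every $X_\beta$ continuously, so its exponent is zero.

**Proof of (2).** By Theorem 4.1, only the upper bounds on the exponents remain. Let $J\in X$ be a linear isometry. Every linear contraction $T:\mathcal U\to\mathcal V$ equals $(TJ^*)J$. Hence $c_XT\in\mathcal F$ for a fixed $c_X>0$.

Let $P$ project onto the span of the $K$ points that an algorithm chooses on the zero operator. The targets $\pm c_XJ(I-P)$ are indistinguishable, and
$$
\|I-P\|_\rho^2\ge K\min_{j\le2K}\lambda_j\gtrsim K^{-2\alpha}.
$$
Thus $r_{\rm eval}\le\alpha$.

At least half of the $d\times d$ sign matrices have operator norm at most $C\sqrt d$ [24]. Scale them by $c/\sqrt d$, and let them act from $\operatorname{span}\{\phi_{d+1},\dots,\phi_{2d}\}$ into a fixed $d$-dimensional subspace of $\mathcal V$. The packing fact gives $e^{cd^2}$ members of $\mathcal F$ whose squared norms and mutual squared distances are of order $d^{-2\alpha}$. With noise $N(0,I_d/d)$ in that subspace, the divergences are at most $CKd^{1-2\alpha}$. Take $d=\lceil C'K^{1/(1+2\alpha)}\rceil$ with $C'$ large. Fano's inequality gives $r_{\rm stat}\le\alpha$.

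**Proof of (3).** Let $s=1+\alpha$ and $\nu>0$. Consider the symmetric dictionary
$$
\mathcal A=\big\{e^{-\nu\|\omega\|^{1/s}}\cos(\langle\omega,\cdot\rangle+\vartheta):\ \omega\in\mathcal U,\ \vartheta\in[0,2\pi)\big\}.
$$
Let $Z_\nu$ consist of the integrals of these functions against $\mathcal V$-valued measures of bounded variation, normed by the least total variation. It is an affine ideal. It is Gevrey of order $s$, because
$$
\sup_{t\ge0}t^le^{-\nu t^{1/s}}=\Big(\frac{ls}{e\nu}\Big)^{ls}. \tag{B.1}
$$

We first show that $r_{\rm bit}>1/2$. Atoms with $\|\omega\|>(\nu^{-1}\log(1/\epsilon))^s$ have norm at most $\epsilon$. To cover the others, discretize the amplitude, the phase, and the vector $(\sqrt{\lambda_j}\,\omega_j)_j$. An ellipsoid with semi-axes of order $j^{-\alpha-1/2}$ has metric entropy $O(\epsilon^{-1/(\alpha+1/2)})$ [14]. Hence $\mathcal A$ has metric entropy $O(\epsilon^{-q})$ for some $q<2$.

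By Theorem 3.2, there are $\delta>0$ and orthogonal projections $P$ of rank at most $N$ such that $(I-P)\mathcal A$ has radius $O(N^{-\delta})$. By Dudley's inequality, its Gaussian width is $O(N^{-\delta'})$, where $\delta'=\delta(1-q/2)$. Its closed convex hull has the same width and contains $(I-P)\mathcal F_0$. By Sudakov's inequality, this set is covered by $2^N$ balls of radius $O(N^{-1/2-\delta'})$. Covering $P\mathcal F_0$ to the same accuracy takes $O(N\log N)$ further bits. Thus $r_{\rm bit}>1/2$ for every $\nu$.

Now fix $r\in(1/2,\alpha)$. If $r_{\rm bit}>r$, then (5.2) holds with exponent $r-1/2$. Proposition 5.2 gives (2.2) with a constant $R$ independent of $\nu$. Comparing with (B.1) as $l\to\infty$ forces $(s/\nu)^s\le R$, which fails for small $\nu$. For such $\nu$, we have $1/2<r_{\rm bit}\le r<\alpha$. ∎
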